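# Causal Path Computation with Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Eberhardt and Scheines showed that $N$ single-variable experiments determine a linear causal model on $N$ variables despite latent common causes. Their theorem and its later linear extensions require every individual to have the same edge coefficients. We remove this requirement in two ways. First, in an acyclic model the coefficients may have any joint distribution with finite means. If they are independent of the disturbances, and the disturbances satisfy a smoothness condition, the same $N$ experiments determine every average direct effect. Second, coefficients and disturbances may be arbitrarily dependent, and there may be feedback, if the coefficient matrix takes at most $K$ values. Interventions on $k=\lfloor\log_2K\rfloor+1$ variables are then sufficient and in the worst case necessary. For $N\ge K+k$, a design of this intervention size that is fixed in advance needs exactly $\binom Nk$ experiments. The original theorem is the case $K=1$.

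## 1 INTRODUCTION

Suppose one trial assigns people to different amounts of exercise and records their sleep and mood, while a second controls sleep and records mood. Does exercise affect mood other than through sleep? Adjusting for sleep in the first trial will not tell us, since something unmeasured, such as stress, may influence both sleep and mood. If all relations are linear, the two trials can be combined instead. Multiply the effect of exercise on sleep by the effect of sleep on mood, and subtract the product from the total effect of exercise on mood. The remainder is the direct effect. In *Causal Path Computation*, Eberhardt and Scheines turn this idea into a general result.

**Theorem 1.1** (Single Interventions, Constant Coefficients; Eberhardt & Scheines). *The graph of an acyclic linear model on $N$ observed variables with latent common causes can be determined from $N$ single-variable experiments, and in the worst case from no fewer.*

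Hyttinen et al. (2012) extended this to models with feedback and to arbitrary designs, without assuming faithfulness. They showed that the coefficients are determined if, and in the worst case only if, the experiments satisfy the *pair condition*: for every ordered pair $(i,j)$ of distinct variables, some experiment intervenes on $i$ and not on $j$.

In these results stress may raise or lower a person's sleep and mood, but it may not change how strongly they respond to anything. If it does, the calculation is wrong. Let $a$ be a person's effect of exercise on sleep and $b$ the effect of sleep on mood. The indirect path contributes $E[ab]$, but we subtract $E[a]E[b]$, so $\operatorname{Cov}(a,b)$ is mistaken for a direct effect. This problem is familiar from mediation analysis (Kenny et al. 2003, Glynn 2012, Imai et al. 2013).

Other extensions of Theorem 1.1 do not resolve it. Single interventions are known to work for noisy-OR models (Hyttinen et al. 2011) and for nonlinear models with additive Gaussian disturbances (Saengkyongam & Silva 2020). Kekić et al. (2025) let the effect of each action on an outcome be modified by a separate, independent confounder. None of these models allows a latent variable to change the coefficients all along a path. Random coefficients have been studied in small econometric systems with instruments (Hoderlein et al. 2017, Masten 2018), but the question there is not one of experimental design.

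Without functional assumptions, $N$ single interventions yield an ancestral graph (Hou et al. 2026). Methods that recover the direct edges use interventions whose size grows with the connectivity of the graph (Mazaheri et al. 2026) or, for mixtures of causal models, with the number of parents (Varıcı et al. 2024).

We show that small interventions remain sufficient when coefficients vary, however dense the graph is.

## 2 PATHS WITH VARYING COEFFICIENTS

Let $V=\{1,\dots,N\}$, with $N\ge2$. A *unit* is a pair $(B,e)$ consisting of an $N\times N$ matrix with zero diagonal and a vector of disturbances. Its observed variables solve

$$X=BX+e .$$

We write $A=I-B$ and assume that every principal submatrix of $A$ is invertible, so that every experiment has a unique outcome. This is automatic without feedback.

A *heterogeneous linear model* is a joint distribution of $(B,e)$. Latent variables appear as dependence among the disturbances, among the coefficients, or between the two. The *causal graph* contains $i\to j$ if $P(B_{ji}\ne0)>0$, and the model is *acyclic* if this graph is.

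An *experiment on* $J\subseteq V$ samples new units and sets $X_J$ to values drawn, independently of the unit, from a positive density on $\mathbb R^J$. The other equations remain in force, and all of $X$ is recorded. No unit is observed twice. Experiments *determine* a quantity within a class of models if every model in the class that gives the same distributions as the true model also gives the same value of that quantity.

Our first result concerns models with *independent modifiers*. These are the acyclic models in which

1. $B$ has a finite mean and is independent of $e$, and
2. every subvector $e_S$ has a continuously differentiable density $p_S$ that has a bounded gradient and is positive at the origin.

The coefficients may depend on one another in any way. Condition 2 holds, for instance, if $e$ is a nondegenerate Gaussian vector plus an independent confounding vector with an arbitrary distribution.

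**Theorem 2.1** (Single Interventions, Independent Modifiers). *A set of experiments determines $E[B]$ for all models with independent modifiers, within that class, if and only if it satisfies the pair condition. In particular, $N$ single-variable experiments are sufficient. They are necessary in the worst case, even if chosen adaptively.*

The graph is therefore determined if no edge has an average coefficient of exactly zero, as is the case when no coefficient changes sign across units.

Our second result drops independence, smoothness and acyclicity. Call the possible values of $B$ *types*. Different types may have different graphs, and the distribution of $e$ within each type is arbitrary.

**Theorem 2.2** (Small Interventions, $K$ Types). *Suppose the true model has at most $K$ types. Let $k=\lfloor\log_2K\rfloor+1$ and $N\ge K+k$.*

*(a) The $\binom Nk$ experiments on $k$ variables determine the distribution of every row of $B$, and hence the causal graph, within the class of all heterogeneous linear models.*

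*(b) If the experiments are fixed in advance and have at most $k$ targets each, then all $\binom Nk$ are needed in the worst case to determine the graph.*

*(c) In the worst case no sequence of experiments with fewer than $k$ targets each determines the graph, even if chosen adaptively.*

*Parts (b) and (c) hold even among acyclic models with at most $K$ types and Gaussian disturbances within each type.*

For $K=1$ we have $k=1$ and $\binom Nk=N$, which gives Theorem 1.1. Beyond that, each doubling of the number of types costs one more target. In part (a), competing models may have infinitely many types.

The number of experiments can be reduced by choosing them adaptively or by allowing larger interventions.

**Theorem 2.3** (Adaptive and Multiple Interventions, $K$ Types). *For any $N\ge2$, within the class of models with at most $K$ types, the distribution of every row of $B$ is determined by*

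*(a) at most $3K^3N^2$ adaptively chosen experiments, each on at most $k=\lfloor\log_2K\rfloor+1$ variables, or*

*(b) a fixed set of at most $\lceil3(K+1)^2\ln N\rceil$ experiments of unrestricted size.*

All proofs are in the Appendix.

### 2.1 EXAMPLE

Consider

$$X_1=e_1,\qquad X_2=aX_1+e_2,\qquad X_3=bX_2+cX_1+e_3 .$$

Let $c=0$, and let $(a,b)$ be $(0,0)$ or $(2,2)$ with equal probability, independently of $e$. The experiments give $E[a]=E[b]=1$ and an average total effect of $X_1$ on $X_3$ of $E[ab+c]=2$. Subtraction reports an edge $X_1\to X_3$ that no unit has.

Now look at the density of $(X_2,X_3)$ when $X_1$ is set to $x_1$. If $p$ is the density of $(e_2,e_3)$, it is

$$q(x_1,x_2,x_3)=E\big[p(x_2-ax_1,\;x_3-bx_2-cx_1)\big].$$

At a point $(0,0,y)$ the argument of $p$ is the same for all units. Let $\alpha$ and $\beta$ be the two partial derivatives of $p$ at $(0,y)$, with $y$ chosen so that $\beta\neq0$. Using bars for means, we have at this point

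$$\partial_1q=-\bar a\alpha-\bar c\beta,\qquad \partial_2q=\alpha-\bar b\beta,\qquad \partial_3q=\beta .$$

Therefore

$$-\frac{\partial_1q+\bar a\,\partial_2q}{\partial_3q}=\bar c+\bar a\bar b .$$

The right side contains the product of the means instead of the mean of the product. Subtracting $\bar a\bar b$ now gives the correct answer, $\bar c=0$.

Without independence, single interventions can fail. Compare two populations, each with two equally frequent types:

- In the first, $(a,b,c)$ is $(1,1,0)$ or $(-1,-1,0)$.
- In the second, $(a,b,c)$ is $(1,-1,2)$ or $(-1,1,2)$.

In both, let $e=AX^0$, where $X^0$ is standard normal and independent of the type. Setting $X_1=x$ yields $X^0+(1,a,1)(x-X^0_1)$. Setting $X_2=x$ yields $X^0+(0,1,b)(x-X^0_2)$. Setting $X_3$ leaves the other variables unchanged. The populations thus agree in every single-variable experiment, although the edge $X_1\to X_3$ is absent for every unit of the first and present for every unit of the second.

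## 3 ALGORITHMS

Both algorithms describe an experiment by the directions in which it can move a unit. Let $u_i$ be the $i$th coordinate vector and let $t_i=A^{-1}u_i$.

**Definition 3.1** (Response Space). *The response space of a unit for $J\subseteq V$ is*

$$U_J=\operatorname{span}\{t_i:i\in J\}=\{v:(Av)_j=0\text{ for all }j\notin J\}.$$

*For $x\in\mathbb R^J$, let $W_Jx$ be the unique $v\in U_J$ with $v_J=x$.*

This vector exists and is unique because the principal submatrix of $A$ on $V\setminus J$ is invertible. The matrix $W_J$ and the space $U_J$ determine each other. Since the $t_i$ form a basis,

$$U_J\cap U_L=U_{J\cap L},\qquad U_J+U_L=U_{J\cup L}.\tag{1}$$

The space $U_{V\setminus\{j\}}$ is the hyperplane orthogonal to row $j$ of $A$. It determines that row, because $A_{jj}=1$.

When $X_J$ is set to $x$, the outcome is $W_Jx+R_J$, where $R_J$ depends on the unit but not on $x$. The distribution of the outcome is weakly continuous in $x$, so the experiment determines it for every $x$. Replacing $x$ by $\lambda x$, dividing by $\lambda$ and letting $\lambda\to\infty$ shows that

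$$\text{the experiment on }J\text{ determines the distribution of }W_Jx\text{ for every }x.\tag{2}$$

**Algorithm 3.2** (Path Computation: Independent Modifiers). *The input is a set of experiments that satisfies the pair condition.*

1. Put $i\succ j$ if, for some experiment with $i\in J$ and $j\notin J$, coordinate $j$ of $W_Ju_i$ is not almost surely zero. Number the variables so that $i\succ j$ implies $i<j$.
2. For each experiment $J$ and each $l\notin J$, consider only $X_1,\dots,X_l$. Let $q_{J,l}(x_1,\dots,x_l)$ be the continuous conditional density of those outside $J$ given those in $J$. Choose $y$ such that $g^{J,l}=\nabla q_{J,l}(0,\dots,0,y)$ has a nonzero last coordinate.
3. Let $\bar U_J$ be the space of all $v\in\mathbb R^N$ with $\sum_{m\le l}g^{J,l}_mv_m=0$ for every $l\notin J$.
4. Let $\bar t_i$ be the vector in $\bigcap_{J\ni i}\bar U_J$ whose $i$th coordinate is $1$.

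*Return $I-[\bar t_1\cdots\bar t_N]^{-1}$.*

With finitely many types, an experiment on $J$ reveals the distribution of $U_J$ (Lemma A.2). It does not say which response in one experiment belongs with which response in another. The second algorithm avoids this matching problem. It fixes a candidate space $F$ and studies the random set of indices $i$ for which $t_i\in F$. That set is recovered one coordinate at a time, a device used in population recovery (Wigderson & Yehudayoff 2016).

**Algorithm 3.3** (Path Computation: $K$ Types). *The following subroutine computes $P(U_S\subseteq F)$ for a set $S=\{i_1,\dots,i_n\}$ and a subspace $F$. Let $Z_m=\{i\in\{i_1,\dots,i_m\}:t_i\in F\}$. For $m=0,\dots,n-1$:*

1. List the values $z_1,\dots,z_r$ that $Z_m$ takes with positive probability.
2. Choose $r$ sets $J\subseteq\{i_1,\dots,i_m\}$, each of size at most $k-1$, such that the matrix $(\mathbf 1[J\subseteq z_h])_{J,h}$ is invertible.
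3. For each chosen $J$, run the experiment on $J\cup\{i_{m+1}\}$. Solve
$$\sum_{h=1}^r\mathbf 1[J\subseteq z_h]\;P(Z_m=z_h,\ t_{i_{m+1}}\in F)=P(U_{J\cup\{i_{m+1}\}}\subseteq F).$$
Together with the distribution of $Z_m$, this gives the distribution of $Z_{m+1}$.

*The subroutine returns $P(Z_n=S)$. The main procedure is as follows.*

4. Run the $N$ single-variable experiments.
5. To *merge* disjoint sets $S_1,S_2$ whose response spaces have known distributions, call the subroutine with $S=S_1\cup S_2$ and $F=F_1+F_2$, for each value $F_1$ of $U_{S_1}$ and each value $F_2$ of $U_{S_2}$.
6. By merging one variable at a time, obtain the distributions for all sets $\{1,\dots,j-1\}$ and $\{j+1,\dots,N\}$. Merge these two sets to obtain the distribution of $U_{V\setminus\{j\}}$.

*Return the corresponding distribution of row $j$ of $B$, for each $j$.*

## 4 DISCUSSION

Eberhardt and Scheines single out interactions between causes as the obstacle to path computation. A latent variable that changes a coefficient is such an interaction, and our theorems measure its cost. With independent modifiers it requires no additional experiments. If the modifiers are confounded with the disturbances, the required intervention size grows with the logarithm of the number of types. If the number of types is unrestricted, the construction in Section A.3 with $k=N-1$ shows that some experiment may have to control all variables but one.

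Neither condition in Theorem 2.1 can simply be omitted. The second example of Section 2.1 satisfies Condition 2 but not Condition 1. With $X^0=0$ it satisfies Condition 1 but not Condition 2. Note also that independence refers to a particular origin. It says that a unit's sensitivities are unrelated to the levels its variables would take if their causes were zero.

Algorithm 3.2 evaluates densities on a thin set, as do some other identification arguments for random coefficients (Graham & Powell 2012). Its recursion is related to the local analysis of triangular systems by Chesher (2003). Like Theorem 1.1, our results concern the large sample limit, and we make no claim about sample sizes.

Three questions are left open. Theorem 2.1 does not say whether an edge with mean zero can always be detected. We do not know whether the counts in Theorem 2.3 are optimal. We have also not extended the second theorem of Eberhardt and Scheines, which locates the latent common causes.

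## 5 CONCLUSION

Causal discovery from small experiments does not require all individuals to share the same linear mechanism. With independent modifiers, $N$ single interventions recover all average direct effects. With $K$ arbitrarily confounded types, interventions on $\lfloor\log_2K\rfloor+1$ variables recover the graph and the distribution of the coefficients in each equation, and smaller interventions cannot.

## APPENDIX: PROOFS

### A.1 THREE LEMMAS

**Lemma A.1.** *Suppose $e=AX^0$, where $X^0$ is standard normal and independent of $B$. Then the distribution in the experiment on $J$ depends on the model only through the distribution of $U_J$.*

*Proof.* When $X_J$ is set to $x$, the remaining equations say that $X-X^0\in U_J$. Hence $X=X^0+W_J(x-X^0_J)$, and $W_J$ is a function of $U_J$ that is independent of $X^0$. ∎

Primes will denote a competing model, and superscripts $\tau$ the types of the true model.

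**Lemma A.2.** *Suppose the true model has finitely many types. If any other model agrees with it in the experiment on $J$, then $U'_J$ and $U_J$ have the same distribution.*

*Proof.* By (2), $W'_Jx$ and $W_Jx$ have the same distribution for every $x$. So almost surely every rational $x$ lies in one of the finitely many subspaces $\ker(W'_J-W^\tau_J)$. Their union is closed, so it is all of $\mathbb R^J$, and hence one of them is $\mathbb R^J$. Thus $W'_J$ is almost surely one of the $W^\tau_J$. Choose $x$ that distinct matrices $W_J^\tau$ map to distinct vectors. Equality of distributions at this $x$ shows that the probabilities agree. ∎

The next lemma is known (Frankl & Pach 1983, Kahle 2010). We include its short proof.

**Lemma A.3.** *Let $\mu$ be a nonzero real function on the subsets of a finite set. Suppose $\sum_{Z\supseteq J}\mu(Z)=0$ whenever $|J|\le r$. Then $\mu$ is positive on at least $2^r$ sets and negative on at least $2^r$ sets.*

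*Proof.* Taking $J=\emptyset$ shows that $\mu$ has both signs, which settles $r=0$. For $r\ge1$, choose an element $i$ on which two sets in the support differ. Put $\mu_1(Z)=\mu(Z)\mathbf 1[i\in Z]$ and $\mu_0=\mu-\mu_1$. These are nonzero and have disjoint supports. For $|J|\le r-1$,

$$\sum_{Z\supseteq J}\mu_1(Z)=\sum_{Z\supseteq J\cup\{i\}}\mu(Z)=0 .$$

So $\mu_1$, and hence $\mu_0$, satisfies the hypothesis for $r-1$. Apply induction to both. ∎

### A.2 PROOF OF THEOREM 2.1

*Sufficiency.* We show that Algorithm 3.2 returns $E[B]$.

The relation $\succ$ is available by (2). For $i\in J$ and $j\notin J$, coordinate $j$ of $W_Ju_i$ is the sum of the products of coefficients along the directed paths from $i$ to $j$ that avoid $J\setminus\{i\}$. So $i\succ j$ implies that $i$ is an ancestor of $j$, and the numbering in Step 1 exists.

Conversely, suppose the edge $i\to j$ is the only directed path from $i$ to $j$. Then that coordinate equals $B_{ji}$, and the pair condition gives $i\succ j$. A longest path between the endpoints of any edge consists of edges of this kind. Hence Step 1 finds a causal order, and $A$ is almost surely lower triangular with unit diagonal.

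Fix $J$ and $l\notin J$. Restrict all vectors and matrices to the first $l$ coordinates, and put $S=\{1,\dots,l\}\setminus J$. Given $B$ and the intervened values, the map from $X_S$ to $e_S=(AX)_S$ has Jacobian $1$. Since $e$ is independent of $B$,

$$q_{J,l}(x)=E\big[p_S((Ax)_S)\big],\qquad x\in\mathbb R^l .$$

The density $p_S$ is Lipschitz and integrable, so it is bounded and tends to zero at infinity. Its gradient is bounded and continuous, and $A$ has a finite mean. By dominated convergence, $q_{J,l}$ is continuously differentiable and may be differentiated under the expectation. As the unique continuous version of the conditional density, it is determined by the experiment.

Triangularity gives $A(yu_l)=yu_l$ for almost every unit. With $\bar A=E[A]$, it follows that

$$\nabla q_{J,l}(yu_l)\cdot v=\nabla p_S(0,\dots,0,y)\cdot(\bar Av)_S\qquad\text{for all }v\in\mathbb R^l.\tag{3}$$

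Taking $v=u_l$ shows that the last coordinate of $\nabla q_{J,l}(yu_l)$ is the derivative of $y\mapsto p_S(0,\dots,0,y)$. This function is positive at $0$ and vanishes at infinity. So the choice of $y$ in Step 2 is possible.

By (3), every $v\in\mathbb R^N$ with $(\bar Av)_j=0$ for all $j\notin J$ satisfies the equations of Step 3. Such vectors form a space of dimension $|J|$. The $N-|J|$ equations of Step 3 are linearly independent, because their last nonzero coefficients are in different positions. Therefore $\bar U_J$ is exactly the response space of the constant matrix $\bar A$.

The pair condition says that $\bigcap_{J\ni i}J=\{i\}$. By (1), the intersection in Step 4 is spanned by column $i$ of $\bar A^{-1}$, whose $i$th coordinate is $1$. The output is $I-\bar A=E[B]$.

*Necessity.* Let the true model have $B=0$ and $e=X^0$ standard normal. Suppose the experiments performed on it violate the pair condition for $(i,j)$. Let $B'$ have the single nonzero entry $B'_{ji}=1$, and let $e'=A'X^0$. Both models have independent modifiers. We have $t'_i=u_i+u_j$ and $t'_m=u_m$ for $m\neq i$. Every experiment performed that contains $i$ also contains $j$, so $U'_J=U_J$ in all of them. By Lemma A.1 the models are indistinguishable.

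The true model does not depend on $(i,j)$, so the argument covers adaptive choices. Finally, single-variable experiments satisfy the pair condition exactly when each of the $N$ variables is targeted. ∎

### A.3 PROOF OF THEOREM 2.2

*Part (a).* Take any competing model that agrees with the true one in all experiments on $k$ variables. Call $J$ *settled* if $U_J$ and $U'_J$ have the same distribution. The empty set is settled, and by Lemma A.2 so is every set of size $k$.

First we pass to smaller sets. Let $1\le r<k$, suppose all sets of size $r+1$ are settled, and let $|J|=r$. There are $N-r\ge K+1$ indices $d\notin J$. For almost every competing unit and each such $d$, the space $U'_{J\cup\{d\}}$ equals $U^\tau_{J\cup\{d\}}$ for some $\tau$. Two indices $d$ must share the same $\tau$, and then (1) gives $U'_J=U^\tau_J$. So $U'_J$ almost surely takes one of the values of $U_J$.

Let $F$ be one of these values. If $U_J^\tau\ne F$, then $F\subseteq U^\tau_{J\cup\{d\}}$ holds for at most one $d$, since otherwise (1) would give $F\subseteq U^\tau_J$, and these spaces have equal dimension. We can therefore choose a $d\notin J$ for which the inclusion holds for no such type. Then

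$$P'(U'_J=F)\le P'(F\subseteq U'_{J\cup\{d\}})=P(F\subseteq U_{J\cup\{d\}})=P(U_J=F).$$

Both ends sum to $1$ over the values $F$, so equality holds for each $F$. By downward induction, all sets of size at most $k$ are settled.

Now let $S\subseteq V$ be arbitrary and let $F$ be a value of $U_S$. Define

$$Z=\{i\in S:t_i\in F\},\qquad Z'=\{i\in S:t'_i\in F\}.$$

For $J\subseteq S$, the event $J\subseteq Z$ is the event $U_J\subseteq F$. Hence $\mu(z)=P(Z=z)-P'(Z'=z)$ satisfies the equations of Lemma A.3 with $r=k$. But $\mu$ is positive on at most $K<2^k$ sets, so $\mu=0$. Since $\dim F=|S|$,

$$P'(U'_S=F)=P'(Z'=S)=P(Z=S)=P(U_S=F).$$

These probabilities sum to $1$ over $F$, so $S$ is settled. Taking $S=V\setminus\{j\}$ gives the distribution of row $j$.

*Parts (b) and (c).* Let $L$ be any set of $k$ variables. We construct two models with different graphs that agree in every experiment whose targets do not include all of $L$. This proves both parts.

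Number the variables so that $L=\{1,\dots,k\}$. For $s\in\{-1,1\}^k$, define

$$T(s)=I+\sum_{i=1}^k s_i\,u_{i+1}u_i^{\top}+(-1)^k\,u_{k+1}u_1^{\top},\qquad B(s)=I-T(s)^{-1}.$$

All the matrices $B(s)$ are strictly lower triangular. Expand $T^{-1}=\sum_{m\ge0}(I-T)^m$. Only the corner term and the chain $1,2,\dots,k+1$ contribute to entry $(k+1,1)$, so

$$B(s)_{k+1,1}=(-1)^k\,(1-s_1\cdots s_k).$$

In the first model let $s$ be uniform on the vectors with product $1$, and in the second on those with product $-1$. In both let $e=AX^0$ as in Lemma A.1. Each model has $2^{k-1}\le K$ types, with Gaussian disturbances in each type. No unit of the first model has the edge $1\to k+1$, and every unit of the second has it.

Column $i$ of $T(s)$ depends only on $s_i$ for $i\in L$, and is constant otherwise. So $U_J$ is a function of $(s_i)_{i\in J\cap L}$. If $L\not\subseteq J$, these signs are independent and uniform in both models. By Lemma A.1 the models agree in the experiment on $J$. ∎

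### A.4 PROOF OF THEOREM 2.3

*Part (a).* We verify Algorithm 3.3. In Step 1 we have $r\le K<2^k$. Consider the matrix $(\mathbf 1[J\subseteq z_h])$ with a row for every $J\subseteq\{i_1,\dots,i_m\}$ of size at most $k-1$. By Lemma A.3, a linear dependence among its columns would involve at least $2\cdot2^{k-1}>r$ of them. So it has rank $r$, and Step 2 is possible.

Both sides of the equation in Step 3 are the probability that $t_i\in F$ for all $i\in J\cup\{i_{m+1}\}$. By Lemma A.2, the right side is determined by an experiment on at most $k$ variables. Thus the subroutine is correct.

In Step 5, every value of $U_S$ is among the candidates, by (1). Each candidate has dimension at most $|S|$, so $P(U_S\subseteq F)=P(U_S=F)$. Hence a merge yields the distribution of $U_S$.

There are at most $3(N-2)$ merges of nonempty sets. Each has at most $K^2$ candidates, and each candidate uses at most $K(N-1)$ experiments. The total is at most $N+3K^3(N-1)(N-2)\le3K^3N^2$.

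*Part (b).* We use a design with the following property: for every $j$ and every set of at most $K$ other variables, some experiment includes that set and omits $j$. Such designs correspond to superimposed codes (Kautz & Singleton 1964), and the usual random construction gives one.

Put each variable in each experiment independently with probability $K/(K+1)$. One experiment meets a given requirement with probability at least

$$\Big(\frac K{K+1}\Big)^K\frac1{K+1}\ge\frac1{3(K+1)}.$$

It suffices to meet $N(N-1)^K<N^{K+1}$ requirements. With $\lceil3(K+1)^2\ln N\rceil$ experiments, each requirement fails with probability at most $N^{-(K+1)}$. So a suitable design exists.

Take a competing model that agrees with the true one on this design, and fix $j$. Write $A_j$ for row $j$ of $A$, and let $w$ be any row vector with $w_j=1$. For each type with $A^\tau_j\ne w$, there is an $i\ne j$ with $wt^\tau_i\ne0$. Choose an experiment $J(w)$ that contains one such index for each of these types and omits $j$. Then for every true type,

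$$w\perp U^\tau_{J(w)}\iff A^\tau_j=w.\tag{4}$$

By Lemma A.2, almost every competing unit has, in each experiment of the design, the response space of some true type. Its own row $w=A'_j$ is orthogonal to $U'_{J(w)}$. So by (4), $A'_j$ is almost surely one of the true rows. For each true row $w$,

$$P'(A'_j=w)\le P'(w\perp U'_{J(w)})=P(w\perp U_{J(w)})=P(A_j=w).$$

Both ends sum to $1$ over the true rows, so the two distributions of row $j$ agree. ∎
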